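# Fibers of sample size two determine the convergence rates of Markov bases of decomposable models

Claude

*Autonomous unpublished manuscript*

We study the Markov chains defined by Markov bases of a decomposable graphical model, with the hypergeometric distribution as the target. For arbitrary weights on the moves, we show that the spectral gap, the log-Sobolev constant and the modified log-Sobolev constant attain their minima over all fibers at sample size two. We also find the exact spectral gap, on every fiber, of the chain that resamples two observations at a time. It follows that all minimal invariant Markov bases have the same worst-case constants as the set of all primitive moves, whereas a minimal Markov basis can be exponentially slower in the number of variables.

## 1. Introduction

In the approach of Diaconis and Sturmfels (1998) to exact tests, a Markov chain is run on a fiber, the set of contingency tables with given marginal frequencies. A Markov basis guarantees that the chain is irreducible. For decomposable models, Dobra (2003) constructed a Markov basis of primitive moves, each of which alters two observations. Hara, Aoki and Takemura (2010) then described all minimal and all minimal invariant Markov bases of these models. The former correspond to spanning trees of the fibers of sample size two, and the latter to bases of vector spaces over GF(2) attached to these fibers.

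Thus fibers of sample size two decide whether a set of moves connects every fiber. In this paper we ask whether they also decide how fast the chain converges. We prove that they do, with no loss in the constants. For every decomposable model and every choice of weights, no fiber has a smaller spectral gap, log-Sobolev constant or modified log-Sobolev constant than the worst fiber of sample size two (Theorem 2). The classification of Hara *et al.* (2010) then allows us to rank Markov bases by speed. The statement is not a formal consequence of the existence of a Markov basis of degree two. It already fails for a $3\times3$ table with two structural zeros.

For two-way tables, the basic chain with the hypergeometric target is a projection of random transpositions, and it was analyzed by Simper (2022). For the uniform target the picture is different; see Windisch (2016). The closest work that we know is Caputo and Parisi (2024), whose recombination process corresponds to the complete independence model. With $m$ variables and sample size $n$, they bound the modified log-Sobolev constant of the chain that resamples two observations from below by $n/(4m)$ in our time scale, and they show that this order is optimal as $n\to\infty$. The resulting bound on the mixing time is $O(m\log(mn)/n)$. Our constants do not depend on the number of variables and cover all decomposable models. For their chain on tables, Theorem 5 removes the factor $m$ from the mixing time.

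Reduction to a small system is a familiar idea for particle systems. Examples are the reduction of collision processes to three particles (Caputo (2008)) and the proof of Aldous' conjecture (Caputo *et al.* (2010)). Fu *et al.* (2026) compare the swap chain on binary matrices with a chain that resamples two rows. Our proof uses the sharp inequalities of Bristiel and Caputo (2024) for one random permutation. It extends their tensorization under synchronous updates to permutations on the edges of a clique tree, where each permutation affects which updates are available to the others.

Section 2 fixes notation and collects the results that we use. In Section 3 we study fibers of arbitrary sample size and prove the basic inequality. Section 4 gives the reduction to sample size two and applies it to invariant and to minimal Markov bases. Section 5 treats mixing times, and Section 6 contains some remarks.

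## 2. Preliminaries

Let $\Delta=\{1,\dots,m\}$ be the set of variables, where $\delta\in\Delta$ has $I_\delta\ge2$ levels. We write $i$ for a cell, $\mathbf n=\{n(i)\}$ for a table, and $n_D(i_D)$ for its marginal frequencies on $D\subset\Delta$.

Let $D_1,\dots,D_r$, $r\ge2$, be the maximal cliques of a chordal graph on $\Delta$, and let $\alpha\ge2$ be the largest number of pairwise non-adjacent vertices. Fix a clique tree $\mathcal T$, so that the cliques containing any given variable form a subtree. Number the cliques so that each $D_j$, $j\ge2$, has exactly one neighbor $D_{j^-}$ with $j^-<j$. We call the edge between them *edge $j$*. Its separator $S_j=D_j\cap D_{j^-}$ may be empty.

Let $\mathbf b=A\mathbf n$ list the marginal frequencies on $D_1,\dots,D_r$. The fiber $\mathcal F_{\mathbf b}$ is the set of tables with these marginals. Their common sample size $n$ is the *degree* of the fiber. The hypergeometric distribution on $\mathcal F_{\mathbf b}$ is
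$$
\nu_{\mathbf b}(\mathbf n)\propto \frac1{\prod_i n(i)!}.
$$
A fiber is *non-trivial* if it has at least two elements. A move is a difference of two tables in one fiber, and we identify a move with its negative. A Markov basis is a finite set of moves that connects every fiber. It is *invariant* if it is preserved by the group $G=S_{I_1}\times\dots\times S_{I_m}$ of permutations of levels.

We use the following results of Hara *et al.* (2010, Theorems 1, 3, 5 and 6). In a degree two fiber, call a variable *non-degenerate* if the two observations differ in it. Let $c$ be the number of connected components of the subgraph induced by the non-degenerate variables.

* **(F1)** A non-trivial degree two fiber has $2^{c-1}$ elements, all with entries 0 and 1. They arise from any one of them by exchanging the levels of the two observations on unions of components. The fiber is thereby an affine space over $\mathrm{GF}(2)^{c-1}$, on which its stabilizer in $G$ acts as the group of all translations. The values of $c$ that occur are $2,\dots,\alpha$.
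* **(F2)** Minimal Markov bases are exactly the sets obtained by choosing a spanning tree on each non-trivial degree two fiber.
* **(F3)** Minimal invariant Markov bases are exactly the sets obtained as follows. Choose a basis of $\mathrm{GF}(2)^{c-1}$ for one fiber in each $G$-orbit of non-trivial degree two fibers, and take the $G$-orbits of the corresponding moves.

A *weight* $w$ assigns a number $w(\mathbf u,\mathbf u')=w(\mathbf u',\mathbf u)\ge0$ to each pair of distinct tables in a common degree two fiber. It defines a continuous-time chain on every fiber, in which each pair of observations forming a table $\mathbf u$ is replaced by $\mathbf u'$ at rate $w(\mathbf u,\mathbf u')$. The generator is
$$
L_wf(\mathbf n)=\sum_{\mathbf u,\mathbf u'}w(\mathbf u,\mathbf u')\prod_i\binom{n(i)}{u(i)}\,\{f(\mathbf n-\mathbf u+\mathbf u')-f(\mathbf n)\}.
$$
For a Markov basis $\mathcal M$, the subscript $\mathcal M$ refers to the weight that is one if $\mathbf u-\mathbf u'\in\mathcal M$ and zero otherwise. The *heat-bath weight* $w_0$ equals $1/|\mathcal F|$ on each degree two fiber $\mathcal F$. Under $w_0$, each pair of observations is resampled uniformly from its own fiber at rate one.

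Put $\mathcal E_w^{\mathbf b}(f,g)=-E_{\nu_{\mathbf b}}[fL_wg]$. Draw $N$ from $\nu_{\mathbf b}$ and delete two of its observations uniformly at random. Let $U$ be the deleted table and $Y=N-U$. Then $P(Y=\mathbf y,U=\mathbf u)$ is proportional to $1/\prod_i y(i)!\,u(i)!$. By (F1), given $Y$ the table $U$ is uniform on $\mathcal F_{\mathbf b-AY}$. Substituting $\mathbf n=\mathbf y+\mathbf u$ in the definition of $\mathcal E_w^{\mathbf b}$ gives
$$
\mathcal E_w^{\mathbf b}(f,g)=\binom n2E\left[\mathcal E_w^{\mathbf b-AY}\big(f(Y+\cdot),g(Y+\cdot)\big)\right].\tag{2.1}
$$
In particular the chain is reversible with respect to $\nu_{\mathbf b}$.

Write $\operatorname{Ent}f=E[f\log f]-E[f]\log E[f]$. The spectral gap, the log-Sobolev constant and the modified log-Sobolev constant of a non-trivial fiber are
$$
\lambda_w(\mathbf b)=\inf_f\frac{\mathcal E_w^{\mathbf b}(f,f)}{\operatorname{Var}f},\qquad
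\rho_w(\mathbf b)=\inf_{f>0}\frac{\mathcal E_w^{\mathbf b}(\sqrt f,\sqrt f)}{\operatorname{Ent}f},\qquad
\tilde\rho_w(\mathbf b)=\inf_{f>0}\frac{\mathcal E_w^{\mathbf b}(f,\log f)}{\operatorname{Ent}f},
$$
where $f$ is non-constant. For a hypercube of any positive dimension with unit rates, they equal $2$, $1$ and $4$. The relative entropy of the chain with respect to $\nu_{\mathbf b}$ is multiplied by at most $e^{-\tilde\rho_w(\mathbf b)t}$ in time $t$. See Diaconis and Saloff-Coste (1996) and Bobkov and Tetali (2006).

We treat variance and entropy together. For $\Phi(x)=x^2$ or $\Phi(x)=x\log x$, and a $\sigma$-field $\mathcal A$, put
$$
H(f\mid\mathcal A)=E\Phi(f)-E\Phi(E[f\mid\mathcal A]).
$$
We write $H(f)$ when $\mathcal A$ is trivial. The functional $f\mapsto H(f)$ is convex. If $f$ is a function of independent variables $Z_1,\dots,Z_s$, then
$$
H(f)\le\sum_{t=1}^sH(f\mid Z_u,\ u\ne t)\tag{2.2}
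$$
(Boucheron *et al.* (2013), Chapter 14).

Finally, let $f$ be a function of a uniform random bijection $\sigma$ between two sets of size $k\ge2$. Theorems 1.8 and 1.9 of Bristiel and Caputo (2024), for blocks of size two, state that
$$
\kappa(k)H(f)\le\sum_{\{x,y\}}H\big(f\mid\sigma(z),\ z\ne x,y\big).\tag{2.3}
$$
Here $\kappa(k)=k/2$ for the variance, a case due to Diaconis and Shahshahani (1981). For the entropy,
$$
\kappa(k)=\theta(k):=\binom k2\frac{\log2}{\log k!}\ \ge\ \frac{k}{2\log_2k}.
$$
In both cases $\kappa(2)=1$ and $\kappa$ is increasing. For $\theta$ this holds because $\log s/(s-1)$ is decreasing in $s\ge2$.

## 3. Structure of fibers of arbitrary degree

In this section we represent a fiber by bijections on the edges of $\mathcal T$. Some of these bijections have no influence on the distribution of the table. We have to identify them in order to obtain exact constants.

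Fix a non-empty fiber $\mathcal F_{\mathbf b}$ of degree $n$. Take disjoint sets $X_1,\dots,X_r$ of $n$ *tokens* each. Label the tokens of $X_j$ by marginal cells, using each $i_{D_j}$ exactly $n_{D_j}(i_{D_j})$ times. A *class* is a non-empty set consisting of all tokens of some $X_j$ with a given label.

A *block* is a pair $B=(j,i_{S_j})$ whose size $|B|:=n_{S_j}(i_{S_j})$ is positive. Its two *sides* $B^-\subset X_{j^-}$ and $B^+\subset X_j$ consist of the tokens whose labels restrict to $i_{S_j}$. Each side has $|B|$ tokens and is a union of classes. A side is *split* if it contains at least two classes.

Let $\Gamma$ be the bipartite graph that joins a block $B$ to a class $C$ when $C$ is a side of $B$. All vertices in a component of $\Gamma$ have the same size. Send each block to its edge and each class to its clique. This maps $\Gamma$ to the subdivision of $\mathcal T$, and distinct neighbors of a vertex have distinct images. Hence $\Gamma$ is a forest.

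We call a block *essential* if the blocks of its component have at least two split sides in total, and we define
$$
k(\mathbf b)=\min\{|B|\mid B\text{ is essential}\}.\tag{3.1}
$$
An essential block has size at least two. If all entries of $\mathbf b$ are positive, then every side is split and
$$
k(\mathbf b)=\min_j\min_{i_{S_j}}n_{S_j}(i_{S_j}).
$$

A *configuration* is a family $\sigma=(\sigma_B)$ of bijections $\sigma_B:B^-\to B^+$. Those on edge $j$ combine into a bijection $\sigma_j:X_{j^-}\to X_j$. For $a\in X_1$ put $x_1(a)=a$ and $x_j(a)=\sigma_j(x_{j^-}(a))$, and call $(x_1(a),\dots,x_r(a))$ the *record* of $a$. The labels in a record agree on the separators, so they determine a cell. The $n$ records therefore determine a table $\mathbf n(\sigma)\in\mathcal F_{\mathbf b}$.

A set of blocks is *removable* if it can be listed as $B_1,\dots,B_s$ so that each $B_t$ has a side $C_t$ that is a class and is disjoint from the sides of $B_1,\dots,B_{t-1}$.

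**Lemma 1.** (i) *The set of inessential blocks is removable.*

(ii) *Let $\mathcal Z$ be a removable set. Fix $\sigma_B$ arbitrarily for $B\in\mathcal Z$, and choose the other $\sigma_B$ independently and uniformly. Then $\mathbf n(\sigma)$ has distribution $\nu_{\mathbf b}$.*

**Proof.** (i) Consider a component of $\Gamma$ containing inessential blocks. Root it at the block with a split side if there is one, and at a class otherwise. Every block then has exactly one child, which we take as its side $C_t$. List the components in non-decreasing order of the common size of their vertices. Within a component, list the blocks by distance from the root.

Suppose that $C_t$ meets a side of $B_u$, where $u<t$. Then $C_t$ is contained in that side. Since $|B_u|\le|B_t|=|C_t|$, it equals that side. Hence $B_u$ is a child of $C_t$ and is listed after $B_t$, a contradiction.

(ii) For $\mathcal Z=\varnothing$ this is the usual matching description of the hypergeometric distribution. A configuration together with an ordering of its records is the same as a family of bijections $\{1,\dots,n\}\to X_j$ whose labels agree on the separators. Every sequence of $n$ cells with marginals $\mathbf b$ comes from exactly $\prod_j\prod_{i_{D_j}}n_{D_j}(i_{D_j})!$ such families. A table $\mathbf n$ comes from $n!/\prod_in(i)!$ sequences. This proves the claim for $\mathcal Z=\varnothing$.

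In general, the permutations of tokens that preserve every class act on configurations. They preserve $\mathbf n(\sigma)$ and act on each coordinate $\sigma_B$ separately. By permuting $C_1,C_2,\dots,C_s$ in turn, we can carry any value of $(\sigma_B)_{B\in\mathcal Z}$ to any other. Hence the conditional distribution of $\mathbf n(\sigma)$ does not depend on this value, and it equals $\nu_{\mathbf b}$. □

In particular, a non-trivial fiber has an essential block, so that $2\le k(\mathbf b)\le n$.

From now on we fix the bijections of the inessential blocks. Let $\Omega$ be the resulting set of configurations and $\mu$ the uniform distribution on $\Omega$. For a two-element set $P\subset X_1$, let $\mathcal R_P$ be the $\sigma$-field generated by the records of $X_1\setminus P$.

The two records of $P$ *share* a block $B$ if both have a token in $B^-$. An *update* of $P$ does the following, independently for each shared essential block $B$: with probability $1/2$, it composes $\sigma_B$ with the transposition of these two tokens. The result is uniform on the atom of $\mathcal R_P$ containing $\sigma$.

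**Lemma 2.** *After an update of $P$, the table formed by the two records of $P$ is uniform on its degree two fiber.*

**Proof.** The tokens of the two records form the token system of this degree two fiber. Its classes and sides are the non-empty traces of the original ones. The traces of the inessential blocks form a removable set, in the order inherited from Lemma 1(i). The update fixes their bijections and chooses all others independently and uniformly. By Lemma 1(ii) the resulting table is hypergeometric, and by (F1) it is uniform. □

Thus, if every pair is updated at rate one, $\mathbf n(\sigma)$ follows the heat-bath chain. We can now prove the basic inequality.

**Theorem 1.** *Let $\mathcal F_{\mathbf b}$ be a non-trivial fiber of degree $n$ and put $k=k(\mathbf b)$. For every function $f$ on $\mathcal F_{\mathbf b}$, positive in the second inequality,*
$$
\frac k2\operatorname{Var}f\le\binom n2E\operatorname{Var}(f(N)\mid Y),\qquad
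\theta(k)\operatorname{Ent}f\le\binom n2E\operatorname{Ent}(f(N)\mid Y).\tag{3.2}
$$
*The first inequality is sharp on every fiber, that is, $\lambda_{w_0}(\mathbf b)=k(\mathbf b)/2$. In particular, $k(\mathbf b)$ does not depend on the clique tree.*

**Proof.** Regard $f$ as a function on $\Omega$. By Lemmas 1 and 2, the right-hand sides of (3.2) equal $\sum_PH(f\mid\mathcal R_P)$ for the two choices of $\Phi$.

Let $\mathcal A_j$ be generated by $\sigma_2,\dots,\sigma_j$, with $\mathcal A_1$ trivial, and put $f_j=E[f\mid\mathcal A_j]$. Then
$$
H(f)=\sum_{j=2}^rH(f_j\mid\mathcal A_{j-1}).\tag{3.3}
$$
Fix $P$, and put $R_j=(x_j(a))_{a\notin P}$ and $W_j=(R_{j+1},\dots,R_r)$. Let $\mathcal C_j^P\subset\mathcal A_j$ be generated by $\mathcal A_{j-1}$ and $R_j$. We first show that
$$
H(f\mid\mathcal R_P)\ge\sum_{j=2}^rH(f_j\mid\mathcal C_j^P).\tag{3.4}
$$

Let $\mathcal K_j$ be generated by $\mathcal A_j$ and $W_j$, and put $g_j=E[f\mid\mathcal K_j]$. These $\sigma$-fields increase from $\mathcal K_1=\mathcal R_P$ to the full $\sigma$-field $\mathcal K_r$. Hence
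$$
H(f\mid\mathcal R_P)=\sum_{j=2}^rH(g_j\mid\mathcal K_{j-1}).
$$
Note that $\mathcal K_{j-1}$ is generated by $\mathcal C_j^P$ and $W_j$.

Each $R_l$ is obtained by applying $\sigma_l$ to $R_{l^-}$. So $W_j$ is a function of $(R_1,\dots,R_j)$, which is $\mathcal C_j^P$-measurable, and of $(\sigma_{j+1},\dots,\sigma_r)$, which is independent of $\mathcal A_j$. It follows that $\sigma_j$ and $W_j$ are independent on each atom of $\mathcal C_j^P$.

On such an atom, $g_j$ is a function of $(\sigma_j,W_j)$, and $f_j$ is its average over $W_j$. The contribution of the atom to $H(g_j\mid\mathcal K_{j-1})$ is the average over $W_j$ of $H(g_j(\cdot,W_j))$. Convexity of $H$ therefore gives $H(g_j\mid\mathcal K_{j-1})\ge H(f_j\mid\mathcal C_j^P)$. This proves (3.4).

Next fix $j$ and condition on $\mathcal A_{j-1}$. The bijection $x_{j^-}$ is then fixed, so $x_{j^-}(P)$ runs once through all pairs in $X_{j^-}$ as $P$ varies. Conditioning further on $\mathcal C_j^P$ reveals $\sigma_j$ outside this pair. We keep only the pairs contained in $B^-$ for some essential block $B$ on edge $j$. Applying (2.3) to each such $\sigma_B$, and then (2.2), we obtain
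$$
\sum_PH(f_j\mid\mathcal C_j^P)
\ge\sum_B\kappa(|B|)\,H\big(f_j\mid\mathcal A_{j-1},(\sigma_{B'})_{B'\ne B}\big)
\ge\kappa(k)H(f_j\mid\mathcal A_{j-1}),\tag{3.5}
$$
where $B$ and $B'$ range over the essential blocks on edge $j$. Now (3.3), (3.4) and (3.5) give (3.2).

On a degree two fiber, $\mathcal E_{w_0}(f,f)$ is the variance of $f$. So (2.1) and (3.2) give $\lambda_{w_0}(\mathbf b)\ge k/2$. It remains to construct an eigenfunction.

Take two split sides $X'$ and $X''$ in a component of $\Gamma$ whose blocks have size $k$. Let $B_1,C_1,\dots,C_{l-1},B_l$ be the path in $\Gamma$ between their blocks, where $l=1$ is allowed. The sides of $B_1,\dots,B_l$ are $X',C_1,\dots,C_{l-1},X''$. A record that meets one of these sets meets all of them. Hence the records define a bijection $\psi:X'\to X''$, which is a composition of the maps $\sigma_{B_t}^{\pm1}$.

Choose non-zero functions $g$ on $X'$ and $h$ on $X''$ that are constant on classes and sum to zero. They exist because both sides are split. Put
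$$
f=\sum_{x\in X'}g(x)h(\psi(x)).\tag{3.6}
$$
This depends only on $\mathbf n(\sigma)$. Composing $\psi$ with the transposition $(x\,y)$ changes $f$ by $-(g(x)-g(y))(h(\psi(x))-h(\psi(y)))$. Every bijection $\psi$ occurs in $\Omega$, so $f$ is not constant.

If both records of $P$ meet $X'$, they share all of $B_1,\dots,B_l$. An update then composes $\psi$ with the corresponding transposition exactly when an odd number of these $l$ bijections change, which has probability $1/2$. Otherwise the two records share none of these blocks and $\psi$ is unchanged. Therefore
$$
L_{w_0}f=-\frac12\sum_{\{x,y\}\subset X'}(g(x)-g(y))\big(h(\psi(x))-h(\psi(y))\big)=-\frac k2f.\tag{3.7}
$$
This completes the proof. □

***Example 1 (An inessential block).*** Let the cliques be $\{1,2\},\{2,3\},\{3,4\}$ and let $n\ge3$. Suppose that variable 2 is constant, variable 1 is not, and variable 3 has frequencies $2$ and $n-2$. Suppose that variable 4 takes different levels in the first two observations and is constant on the other $n-2$.

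The block of size two has one split side. Its other side is a class that is a side of no other block, so this block is inessential. The only essential block is the one with separator $\{2\}$. Hence $k(\mathbf b)=n$, although a separator has a marginal frequency equal to two.

## 4. Convergence rates of Markov bases

### 4.1. Reduction to sample size two

Let $\lambda_w^{(2)}$, $\rho_w^{(2)}$ and $\tilde\rho_w^{(2)}$ be the minima of the three constants over the non-trivial degree two fibers. They are determined by finitely many weighted graphs, each with at most $2^{\alpha-1}$ vertices.

**Theorem 2.** *For every decomposable model, every weight $w$ and every non-trivial fiber,*
$$
\lambda_w(\mathbf b)\ge\frac{k(\mathbf b)}2\lambda_w^{(2)},\qquad
\rho_w(\mathbf b)\ge\theta(k(\mathbf b))\,\rho_w^{(2)},\qquad
\tilde\rho_w(\mathbf b)\ge\theta(k(\mathbf b))\,\tilde\rho_w^{(2)}.
$$
*Consequently, over the non-trivial fibers of all sample sizes,*
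$$
\min_{\mathbf b}\lambda_w(\mathbf b)=\lambda_w^{(2)},\qquad
\min_{\mathbf b}\rho_w(\mathbf b)=\rho_w^{(2)},\qquad
\min_{\mathbf b}\tilde\rho_w(\mathbf b)=\tilde\rho_w^{(2)}.
$$

**Proof.** By (2.1) and Theorem 1,
$$
\mathcal E_w^{\mathbf b}(f,f)\ge\lambda_w^{(2)}\binom n2E\operatorname{Var}(f(N)\mid Y)\ge\lambda_w^{(2)}\frac{k(\mathbf b)}2\operatorname{Var}f.
$$
The same argument applies to $\mathcal E_w^{\mathbf b}(\sqrt f,\sqrt f)$ and $\mathcal E_w^{\mathbf b}(f,\log f)$, using the second inequality of (3.2). The last assertion follows because $k(\mathbf b)/2\ge1$ and $\theta(k(\mathbf b))\ge1$. □

The theorem remains true if we add reversible transitions by moves of degree three or more. They can only increase the three Dirichlet forms, and they do not apply in degree two fibers. So such moves never improve the worst-case constants.

***Example 2 (Structural zeros).*** Consider $3\times3$ tables with fixed row and column sums, in which the upper right and lower left cells are structural zeros. The two remaining primitive moves form a Markov basis (Aoki and Takemura (2005)). Both non-trivial degree two fibers have spectral gap 2. The fiber with all sums equal to one is a path on three vertices with unit rates, and its spectral gap is 1. Thus Theorem 2 does not extend to all models with a Markov basis of primitive moves.

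### 4.2. Invariant and minimal invariant Markov bases

Dobra's Markov basis $\mathcal M^{\mathcal T}$ consists of the following moves. Take an edge of $\mathcal T$ and two observations that agree on its separator, and exchange their levels on all variables on one side of the edge. This basis is invariant. It is minimal invariant only if $\mathcal T$ is a path (Hara *et al.* (2010), Theorem 7). The next theorem shows that its additional orbits bring no gain in the spectral gap when the marginals are positive.

**Theorem 3.** (i) *Every Markov basis $\mathcal M$ satisfies $\lambda_{\mathcal M}^{(2)}\le2$, $\rho_{\mathcal M}^{(2)}\le1$ and $\tilde\rho_{\mathcal M}^{(2)}\le4$. Equality holds for every invariant Markov basis, in particular for every minimal invariant one. For these bases,*
$$
\lambda_{\mathcal M}(\mathbf b)\ge k(\mathbf b),\qquad
\rho_{\mathcal M}(\mathbf b)\ge\theta(k(\mathbf b)),\qquad
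\tilde\rho_{\mathcal M}(\mathbf b)\ge4\theta(k(\mathbf b)).
$$

(ii) *If all entries of $\mathbf b$ are positive, then $\lambda_{\mathcal M^{\mathcal T}}(\mathbf b)=k(\mathbf b)$ for every clique tree $\mathcal T$. On such a fiber, Dobra's basis therefore has the smallest spectral gap among all invariant Markov bases.*

**Proof.** (i) By (F1) there is a degree two fiber with two elements. Every Markov basis contains the move joining them, and the three constants of this fiber are $2,1,4$.

If $\mathcal M$ is invariant, its graph on a non-trivial degree two fiber is a connected Cayley graph of $\mathrm{GF}(2)^{c-1}$. The generating set contains a basis, so the graph contains a spanning hypercube. Its constants are therefore at least $2,1,4$. Now apply Theorem 2.

(ii) Let $B$ be a block of size $k(\mathbf b)$, say on edge $j$. Both its sides are split, so we can take $l=1$ in (3.6). Then $f$ depends only on the marginal table on $D_{j^-}\cup D_j$.

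An exchange along any other edge preserves this marginal table, because $D_{j^-}$ and $D_j$ lie on the same side of that edge. An exchange along edge $j$ can change $f$ only if both observations belong to $B$. It then composes $\psi$ with their transposition, at rate one. The calculation (3.7), without the factor $1/2$, gives $L_{\mathcal M^{\mathcal T}}f=-k(\mathbf b)f$. Together with (i), this proves the claim. □

Unit weights give a larger total rate to a larger basis. To compare bases at equal cost, call $w$ *normalized* if $\sum_{\mathbf u'}w(\mathbf u,\mathbf u')\le1$ for all $\mathbf u$. Then $I+\binom n2^{-1}L_w$ is a transition matrix, and each step examines one random pair of observations.

Suppose that on a degree two fiber we translate by a vector chosen uniformly from a list $\mathbf v_1,\dots,\mathbf v_q\in\mathrm{GF}(2)^{c-1}$. The character indexed by $\xi\in\mathrm{GF}(2)^{c-1}$ is an eigenfunction of $-L_w$ with eigenvalue $(2/q)\,\#\{t\mid\xi\cdot\mathbf v_t=1\}$. The spectral gap of this fiber is therefore
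$$
\frac{2d}q,\qquad d=\min_{\xi\ne0}\#\{t\mid\xi\cdot\mathbf v_t=1\}.\tag{4.1}
$$
If the list spans, $d$ is the minimum distance of the binary code whose generator matrix has columns $\mathbf v_t$. This link between Cayley graphs and codes is classical (see Alon and Roichman (1994)). Theorem 2 carries it over to all sample sizes.

**Corollary 1.** *For a minimal invariant Markov basis with a uniformly chosen basis vector on each degree two fiber, $\min_{\mathbf b}\lambda_w(\mathbf b)=2/(\alpha-1)$. On the other hand, every decomposable model has an invariant Markov basis with at most twice as many orbits, and a normalized weight supported on it, such that $\lambda_w(\mathbf b)\ge k(\mathbf b)/10$ on every non-trivial fiber.*

**Proof.** A basis has $q=c-1$ and $d=1$. The first claim follows from (4.1) and Theorem 2.

For the second we use the Gilbert–Varshamov argument. Choose $q=2(c-1)$ vectors independently and uniformly. For $\xi\ne0$, the count in (4.1) is binomial with parameters $q$ and $1/2$. The binary entropy of $1/10$ is less than $1/2$, so the count is at most $q/10$ with probability at most $2^{-q/2}$. There are only $2^{q/2}-1$ such $\xi$. Hence some list has $d>q/10$.

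Choose such a list for one fiber in each $G$-orbit and transport it by $G$. This is well defined by (F1). The moves obtained connect all degree two fibers, so they form a Markov basis by (F2). Each orbit of fibers contributes at most $2(c-1)$ orbits of moves, compared with $c-1$ in (F3). Since $\lambda_w^{(2)}>1/5$, Theorem 2 completes the proof. □

### 4.3. Minimal Markov bases

If $\alpha=2$, the minimal Markov basis is unique and invariant, so Theorem 3 applies. Otherwise the choice of trees in (F2) matters. Recall that the algebraic connectivity of a graph is the second smallest eigenvalue of its Laplacian.

**Theorem 4.** *Let $\alpha\ge3$ and let $\mathcal M$ be a minimal Markov basis. Then $\min_{\mathbf b}\lambda_{\mathcal M}(\mathbf b)$ is the smallest algebraic connectivity of its trees, and*
$$
2-2\cos\frac{\pi}{2^{\alpha-1}}\le\min_{\mathbf b}\lambda_{\mathcal M}(\mathbf b)\le1.
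$$
*The lower bound is attained when all trees are paths. The upper bound is attained if and only if all trees are stars. Moreover, $\min_{\mathbf b}\rho_{\mathcal M}(\mathbf b)\le1/((\alpha-1)\log2)$.*

**Proof.** The first statement follows from Theorem 2 and (F2). A tree on $K$ vertices has algebraic connectivity at least $2-2\cos(\pi/K)$, with equality for the path (Fiedler (1973)). For $K\ge3$ it is at most 1, with equality exactly for the star (Merris (1987)). The sizes that occur are $K=2,4,\dots,2^{\alpha-1}$, which gives the bounds and the cases of equality.

Finally, let $f$ tend to the indicator of a leaf in a tree with $K=2^{\alpha-1}$ vertices. Then $\mathcal E(\sqrt f,\sqrt f)\to1/K$ and $\operatorname{Ent}f\to(\log K)/K$. □

The reduced Gröbner basis in Theorem 9 of Hara *et al.* (2010) joins every element of a degree two fiber to the lowest one. Its trees are stars, so it has the best worst-case spectral gap among minimal Markov bases. The next example shows that the loss caused by other trees persists at large sample sizes.

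***Example 3 (The complete independence model).*** Take $m\ge3$ binary variables, an even $n$, and all one-dimensional marginal frequencies equal to $n/2$. Then $k(\mathbf b)=n$. Every minimal invariant Markov basis has spectral gap at least $n$ on this fiber, and every basis of stars has spectral gap at least $n/2$.

A degree two fiber in which variables 1 and 2 are non-degenerate splits into two halves according to the $\{1,2\}$-marginal. Let $\mathcal M$ be a minimal Markov basis whose tree on each such fiber has only one edge between the halves. Algorithm 1 of Hara *et al.* (2010) produces such trees when its generators exchange single variables other than variable 1, starting with variable 2.

Put $f(\mathbf n)=\sum_i(-1)^{i_1+i_2}n(i)$. By (3.7), $\mathcal E^{\mathbf b}_{w_0}(f,f)=(n/2)\operatorname{Var}f$. The function $f(Y+\cdot)$ is constant unless variables 1 and 2 are both non-degenerate in $U$. In that case its values on the two halves differ by 4. Its variance is then 4, and its Dirichlet form for $\mathcal M$ is $16/2^{c-1}$.

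The variables are non-degenerate in $U$ independently, each with probability $p=n/(2(n-1))\ge1/2$. Hence (2.1) gives
$$
\lambda_{\mathcal M}(\mathbf b)\le\frac n2E\big[2^{3-c}\mid 1,2\text{ non-degenerate}\big]
=n\Big(1-\frac p2\Big)^{m-2}\le n\Big(\frac34\Big)^{m-2}.
$$

## 5. Mixing times for decomposable models

We now turn to total variation distance. For $0<\varepsilon<1/2$, let $t_w(\varepsilon)$ be the first time at which the chain is within $\varepsilon$ of $\nu_{\mathbf b}$ from every initial table.

For part (ii) below we use the log-Sobolev inequality of Salez (2021). Let $\omega$ be a uniform rearrangement of a word of length $s$ in which every letter occurs at least $\eta s$ times, and let $\omega^{xy}$ be $\omega$ with positions $x$ and $y$ exchanged. Then, for an absolute constant $C_0$,
$$
\operatorname{Ent}f\le\frac{C_0\log(1/\eta)}s\sum_{\{x,y\}}E\Big(\sqrt{f(\omega^{xy})}-\sqrt{f(\omega)}\Big)^2.\tag{5.1}
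$$

**Theorem 5.** *Let $\mathcal F_{\mathbf b}$ be a non-trivial fiber of degree $n$. Put $k=k(\mathbf b)$ and $\Lambda=\log(rn^2/(2\varepsilon^2))$.*

(i) *Every invariant Markov basis $\mathcal M$ satisfies $t_{\mathcal M}(\varepsilon)\le\Lambda\log_2k/(2k)$.*

(ii) *Suppose that all entries of $\mathbf b$ are positive and that $n_{D_j}(i_{D_j})\ge\eta\,n_{S_j}(i_{S_j})$ for some $\eta>0$, all $j\ge2$ and all $i$. Then every invariant Markov basis $\mathcal M$ satisfies $t_{\mathcal M}(\varepsilon)\le C_0\log(1/\eta)\Lambda/k$.*

(iii) *The heat-bath chain satisfies*
$$
\frac2k\log\frac1{2\varepsilon}\le t_{w_0}(\varepsilon)\le\frac{4\Lambda}k.
$$

**Proof.** (i) By Lemma 1 every table has probability at least $(n!)^{-(r-1)}$. So the initial relative entropy is at most $rn^2$, and Pinsker's inequality gives $t_{\mathcal M}(\varepsilon)\le\Lambda/\tilde\rho_{\mathcal M}(\mathbf b)$. By Theorem 3, $\tilde\rho_{\mathcal M}(\mathbf b)\ge2k/\log_2k$.

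(ii) Here all blocks are essential. A permutation of $X_j$ that preserves classes changes only $\sigma_j$ and some $\sigma_l$ with $l>j$. It preserves every function of the table and the distribution of $(\sigma_l)_{l>j}$. Hence $f_j$, in the proof of Theorem 1, depends on $\sigma_B$ only through the word formed by the labels of $\sigma_B(x)$, $x\in B^-$.

We may therefore use (5.1) instead of (2.3) in (3.5). On a uniform two-point space, a function with values $a,a'$ has entropy at least $(\sqrt a-\sqrt{a'})^2/4$ (Bristiel and Caputo (2024), Lemma 2.4). So $\theta(k)$ can be replaced by $k/(4C_0\log(1/\eta))$ in Theorems 1–3 for this fiber. We conclude as in (i).

(iii) The lower bound is the standard bound $\lambda^{-1}\log(1/(2\varepsilon))$ with $\lambda=k/2$.

For the upper bound, start from a configuration in $\Omega$ that represents the initial table, and update every pair at rate one. Each update uses one fair coin for each edge. Let $\mathcal U_j$ be generated by the times and pairs of all updates and by the coins of edges $2,\dots,j-1$. It determines the trajectories of $\sigma_2,\dots,\sigma_{j-1}$. For each update, it therefore determines the two tokens $Q\subset X_{j^-}$ of the chosen records.

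Given $\mathcal U_j$, the bijections $\sigma_B(t)$ of the essential blocks on edge $j$ depend on disjoint sets of coins, so they are independent. Let $\sigma'_B(t)$ start from the same value and use the same pairs $Q$, with an independent copy of the coins of edge $j$. Write $\mathrm{KL}$ for relative entropy with respect to the uniform distribution. The chain rule, convexity and Jensen's inequality give
$$
\mathrm{KL}(\sigma(t))\le\sum_BE\,\mathrm{KL}\big(\sigma_B(t)\mid\mathcal U_j\big)
\le\sum_B\log\Big(|B|!\,P\big(\sigma_B(t)=\sigma'_B(t)\big)\Big),\tag{5.2}
$$
where $B$ ranges over all essential blocks and $j$ is the edge of $B$.

Put $\zeta=\sigma_B(\sigma'_B)^{-1}$. Consider an update with $Q\subset B^-$. Let $\tau$ be the transposition of $Q$ and let $e,e'\in\{0,1\}$ be the two coins. The update replaces $\zeta$ by
$$
\sigma_B\tau^{e+e'}(\sigma'_B)^{-1}=(\sigma_B\tau\sigma_B^{-1})^{e+e'}\zeta.
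$$
Given the past, each pair $Q$ occurs at rate one. Hence $\zeta$ is the random walk on the permutations of $B^+$ that starts at the identity and applies each transposition at rate $1/2$.

Put $s=|B|$. By Diaconis and Shahshahani (1981),
$$
s!\,P(\zeta(t)=\mathrm{id})=\sum_{\beta\vdash s}d_\beta^2\exp\Big\{-\frac t2\Big(\binom s2-\operatorname{ct}(\beta)\Big)\Big\},
$$
where $d_\beta$ is the dimension of the irreducible representation and $\operatorname{ct}(\beta)$ is the sum of the contents of the diagram $\beta$. We have $\operatorname{ct}(\beta)\le\sum_l\binom{\beta_l}2\le s(\beta_1-1)/2$. So $\binom s2-\operatorname{ct}(\beta)\ge sq/2$ when $\beta_1=s-q$.

A standard tableau is determined by the entries of its first row and the relative order of the remaining entries. This gives $\sum_{\beta_1=s-q}d_\beta^2\le\binom sq^2q!\le s^{2q}/q!$. Summing over $q$, we obtain
$$
s!\,P(\zeta(t)=\mathrm{id})\le\exp\big(s^2e^{-ts/4}\big).
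$$
Thus (5.2) is at most $\sum_B|B|^2e^{-t|B|/4}\le rn^2e^{-tk/4}$. Passing from $\sigma(t)$ to its table does not increase relative entropy, and Pinsker's inequality completes the proof. □

In time $t$ the heat-bath chain makes $\binom n2t$ updates on average. When $k(\mathbf b)$ is proportional to $n$, it therefore needs $O(n\log(rn))$ updates, whatever the clique sizes and the numbers of levels. The factor $\log n$ cannot be removed in general, since two-way tables with all marginal frequencies equal to one give random transpositions.

## 6. Concluding remarks

We have shown that, for decomposable models, the fibers of sample size two determine the worst-case spectral gap and log-Sobolev constants of every weighted set of primitive moves. The hypergeometric distribution of such a model can also be sampled directly, for instance by Lemma 1. The interest of the results lies in the exact comparison of Markov bases. With unit weights, removing redundant orbits costs nothing in the worst case, while removing redundant individual moves can cost an exponential factor.

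Among graphical models, the last assertion of Theorem 2 characterizes decomposability. For a non-decomposable graphical model, the moves of degree two do not form a Markov basis (Geiger *et al.* (2006)). The heat-bath chain then has spectral gap one on every non-trivial degree two fiber and zero on some other fiber.

Two questions remain open. We do not know whether the factor $\log_2k$ in Theorem 5(i) is needed for sparse marginals. Also, Theorem 3 gives only a lower bound on an individual fiber, and it would be interesting to find the GF(2) bases that maximize the spectral gap at large sample sizes.
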